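# Redundancy of Secure Network Coding: A Logarithmic Cost of Active Attacks under Perfect Secrecy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear network of rank $m_0$ over a fixed field $\mathbb F_q$, in which Eve wiretaps information of rank $m_2$ and injects errors of rank $m_1$. The optimal secure and robust rate is known to be $\delta=m_0-m_1-m_2$. We study the redundancy, i.e., the amount by which the message length at block-length $n$ falls short of $\delta n$. We require perfect secrecy and error probability at most $1/n$. We assume that $m_0$ is large, $m_1$ and $m_2$ are at least constant fractions of $m_0$, $\delta\ge1$, and $m_0^3\le n\le q^{2m_0}$. When Eve chooses her errors after seeing the wiretapped block, we show that every code has redundancy $\Omega(\delta m_0\log(2m_0/\delta))$. The proof uses the polynomial Freiman–Ruzsa theorem. When the users know their own transfer matrix, we construct codes that attain this order. For errors independent of Eve's observation, the optimal order in the same setting is only $\delta m_0$.

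## I. Introduction

A secure network code has to hide Alice's message from an adversary, Eve, and deliver it to Bob in spite of Eve's errors. Cai and Yeung [1] introduced the first task. Silva and Kschischang [2] solved it for all linear networks at once by rank-metric codes. The paper [3] addressed the second task with vanishing error probability.

Suppose that the network has rank $m_0$, the injected errors have rank $m_1$, and the wiretapped information has rank $m_2$. Yao, Silva, Jaggi, and Langberg [4] showed that the optimal rate for both tasks together is $\delta:=m_0-m_1-m_2$. Hayashi, Owari, Kato, and Cai [5] (see also [6]) considered active attacks, in which Eve chooses her errors from what she has read. Their reduction theorem says that such a strategy gives her no additional information in a linear network. From it they obtained the rate $\delta$ with perfect secrecy over any fixed field. The paper [7] studies the capacity when Eve overwrites packets.

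Thus, feeding the observation into the injection changes neither the leaked information nor the rate. However, the rate does not tell us how much is lost at a finite block-length $n$. When $m_1$ and $m_2$ are proportional to $m_0$, the code of [4] has a header of order $m_0^5\log q$ symbols per packet. The code of [5] sends about $m_0^2$ elements of a large extension field as secret side information, and discards a further $\sqrt n$ symbols. To our knowledge, no converse beyond the rate has been given for this setting.

This paper determines how far this loss can be reduced in a known network, and gives a lower bound that also covers unknown networks. We call $\delta n$ minus the message length the *redundancy*. We fix $q$, let $m_0$ be large, and let $m_1,m_2$ be at least constant fractions of $m_0$. We require perfect secrecy and error probability at most $1/n$, where $m_0^3\le n\le q^{2m_0}$.

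First, we show that every code for active attacks has redundancy $\Omega(\delta m_0\log(2m_0/\delta))$. The reason is that Bob cannot decode without locating the errors, and he needs many parity checks for this purpose. Checks hidden from Eve cost message length, while she can avoid the linear checks that she sees. To apply this idea to an arbitrary non-linear code, we use the theorem of Gowers, Green, Manners, and Tao [8]. It supplies a subspace from which Eve draws her errors. Letting her read different numbers of packets then produces a harmonic sum.

Second, we attain this order when Alice and Bob know their own transfer matrix, but not the places of the attack. There are about $q^{m_1(m_0-m_1)}$ possible error locations, so excluding all of them by one hash value and a union bound takes order $m_0^2$ symbols. For $\delta=1$, our code needs only $O(m_0\log m_0)$. It uses bilinear checks between packets at logarithmically many scales. These checks adapt the pairwise authentication of Rabin and Ben-Or [9] and the homomorphic authentication of [10], [11]. We thin them out at random, in the spirit of the robust secret sharing of Bishop, Pastro, Rajaraman, and Wichs [12]. In [9], [12], Eve attacks a subset of the shares, whereas here she attacks arbitrary linear combinations.

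Third, when the errors are independent of Eve's observation, the optimal order in a known network is $\delta m_0$. Hence the logarithmic factor is the cost of the active attack.

Section II gives the formulation. Section III proves the lower bound, and Section IV constructs the code. Section V compares the two types of attack, and Section VI concludes. The Appendix proves the existence of the public parameters of our code.

## II. Formulation of linear network and redundancy

### A. Network model

We use the model of [5]. In $n$ uses of the network, Alice inputs a matrix $X$ over $\mathbb F_q$ with $n$ columns, and Eve injects a matrix $Z$. Bob and Eve receive
$$
Y_B=K_BX+H_BZ,\qquad Y_E=K_EX+H_EZ,
$$
where $\operatorname{rank}K_B=m_0$, $\operatorname{rank}H_B\le m_1$, and $\operatorname{rank}K_E\le m_2$. The four matrices are fixed during the block. Alice and Bob do not know $H_B,K_E,H_E$, and they have no shared key or side channel. We call the network *known* when their code may depend on $K_B$.

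Eve's strategy is a function $Z=\alpha(Y_E)$. It has to satisfy the *uniqueness condition*: for each value of $K_EX$, the equation $Y_E=K_EX+H_E\alpha(Y_E)$ has exactly one solution.

**Proposition 1** ([5, Theorem 1]). *Under the uniqueness condition, $Y_E$ and $K_EX$ are functions of each other.*

Throughout, we write
$$
m:=m_0,\qquad a:=m_0-m_1,\qquad \delta:=a-m_2,
$$
and assume $m_1\ge1$ and $\delta\ge1$. Entropies and $\log$ have base $q$.

It is enough to treat $K_B=I_m$. To see this, write $K_B=K'K''$, where $K''$ maps onto $\mathbb F_q^m$ and $K'$ is injective. A code for $K_B$ gives a code for $I_m$ if Alice sends $K''X$ and Bob applies $K'$ before decoding. A right inverse of $K''$ and a left inverse of $K'$ give the opposite conversion. Neither conversion increases the ranks of Eve's matrices. In particular, a lower bound for $K_B=I_m$ applies to codes for unknown networks as well.

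For a matrix $D$ with $m$ rows and a subspace $V\subset\mathbb F_q^m$ of row vectors, let $D|_V$ denote the linear map $u\mapsto uD$ on $V$. By Proposition 1, every attack has the following form.

**Definition 1.** An *active attack* consists of a subspace $N$ of dimension $m_2$, a subspace $L$ of dimension $a$, and an error matrix $E$ that is a function of $X|_N$ and satisfies $E|_L=0$. Bob receives $Y=X+E$. The attack is *oblivious* when $E$ does not depend on $X|_N$.

Here $N$ contains the row space of $K_E$, and $L$ lies in the left kernel of $H_B$. Conversely, every such attack is realized with $H_E=0$.

### B. Codes and redundancy

A code consists of a stochastic encoder from a message set $\mathcal M$ to $\mathbb F_q^{m\times n}$ and a decoder $\psi$. Neither needs to be linear. The message $M$ is uniform.

The code is *perfectly secret* when $I(M;X|_N)=0$ for all $N$ of dimension $m_2$. Its *error probability* against a class of attacks is the maximum of $\Pr\{\psi(Y)\ne M\}$ over the class. This maximum also bounds the error for randomized attacks, since they are mixtures of deterministic ones. The *redundancy* is
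$$
\Delta:=\delta n-\log|\mathcal M| .
$$
In these terms, [5, Theorem 2] gives perfectly secret codes with $\Delta=o(n)$ and vanishing error probability against active attacks.

## III. Lower bound of redundancy

### A. Statement and entropy profile

We write $\ln^+x:=\max\{0,\ln x\}$.

**Theorem 1.** *Fix $q$ and $\eta\in(0,1)$. Let $m_0$ be sufficiently large depending only on $q$ and $\eta$, and let $n\ge m_0^3$. Every perfectly secret code with error probability at most $1/n$ against active attacks satisfies*
$$
\frac{\Delta}{\delta}\ \ge\ (1-\eta)\,m_1\left(1+\ln^+\frac{m_0-m_1}{\max\{\delta,\sqrt{m_0\ln m_0}\}}\right)-3. \tag{1}
$$
*If the error bound is required only against oblivious attacks, then $\Delta/\delta\ge(1-\eta)m_1-3$.*

For the rest of this section, we fix a code as in the theorem. We may assume
$$
\Delta\le\delta m(1+\ln m), \tag{2}
$$
because (1) holds otherwise.

Let $U=(u_1,\dots,u_m)$ be a uniformly random ordered basis of $\mathbb F_q^m$, independent of $(M,X)$. Define
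$$
h_i:=H(u_iX\mid u_1X,\dots,u_{i-1}X,U),\qquad \gamma_i:=n-h_i,\qquad
\Gamma_j:=\frac1j\sum_{i=a-j+1}^{a}\gamma_i .
$$
The basis vectors are exchangeable and conditioning reduces entropy. Hence $0\le\gamma_1\le\dots\le\gamma_m$. It follows that $\Gamma_j$ is non-increasing in $j$, and that $\gamma_i\le\Gamma_\delta$ for $i\le m_2+1$.

Fix an $a$-dimensional subspace $L$, and let $E$ be uniform among the matrices vanishing on $L$. Under this oblivious attack, $Y$ can be generated from $X|_L$ and independent randomness. Fixing the best value of this randomness, we obtain a function $\psi_L$ with
$$
\Pr\{\psi_L(X|_L)\ne M\}\le 1/n. \tag{3}
$$
Put $k:=\log|\mathcal M|$. Secrecy, (3), and Fano's inequality give
$$
k=H(M\mid u_1X,\dots,u_{m_2}X,U)\le\delta(n-\Gamma_\delta)+1+k/n .
$$
In particular, $k/n\le(\delta n+1)/(n-1)\le2\delta$. Therefore,
$$
\Delta\ge\delta(\Gamma_\delta-3). \tag{4}
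$$
It remains to bound $\Gamma_\delta$ from below.

### B. Choice of Eve's subspace

The Ruzsa distance of two distributions on an abelian group is
$$
d[\nu;\nu']:=H(A-A')-\tfrac12H(A)-\tfrac12H(A'),
$$
where $A\sim\nu$ and $A'\sim\nu'$ are independent. It is non-negative and symmetric, and it satisfies the triangle inequality [8], [13]. Let $\mathsf U_T$ be the uniform distribution on a subgroup $T$. We have
$$
d[\nu;\mathsf U_T]=H(\nu\bmod T)+\tfrac12(\log|T|-H(\nu)),\qquad H(\nu)\le H(\nu\bmod T)+\log|T|,
$$
and hence
$$
H(\nu\bmod T)\le2d[\nu;\mathsf U_T],\qquad \big|\log|T|-H(\nu)\big|\le 2d[\nu;\mathsf U_T]. \tag{5}
$$
The following entropic form of the polynomial Freiman–Ruzsa theorem is known.

**Proposition 2** ([8, Theorem 1.3]). *There is a constant $C_q$, depending only on the characteristic of $\mathbb F_q$, with the following property. For any $n$ and any distributions $\nu,\nu'$ on $\mathbb F_q^n$, there is an additive subgroup $T$ such that $d[\nu;\mathsf U_T]\le C_q\,d[\nu;\nu']$.*

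For $0\le z\le m_2$, let $N_z$ be the span of $u_1,\dots,u_z$, and put
$$
\omega:=(u_1,\dots,u_z,u_1X,\dots,u_zX).
$$
Let $\nu_{\omega,u}$ be the conditional distribution of $uX$ given $\omega$. In the expectations below, $u$ and $v$ are independent and uniform on $\mathbb F_q^m\setminus N_z$.

**Lemma 1.** *There is a constant $c=c(q)$ such that, for $1\le z\le m_2$, we can choose an $\mathbb F_q$-subspace $S=S(\omega)\subset\mathbb F_q^n$ with*
$$
\mathbb E\,H(\nu_{\omega,u}\bmod S)\le c(\gamma_{z+1}-\gamma_z),\qquad
\big|\mathbb E\operatorname{codim}S-\gamma_{z+1}\big|\le c(\gamma_{z+1}-\gamma_z).
$$

*Proof.* **Step (1): Average distance.** This step follows the entropic Balog–Szemerédi–Gowers argument [13]. Let $X'$ be a conditionally independent copy of $X$ given $\omega$. Put
$$
\mathcal F:=(u_1,\dots,u_z,u,v,u_1X,\dots,u_{z-1}X),
$$
$$
A:=(uX,vX'),\qquad B:=((u+u_z)X,(v+u_z)X').
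$$
Each of $u,v,u+u_z,v+u_z$ extends $u_1,\dots,u_{z-1}$ to a uniformly random linearly independent $z$-tuple. Thus, $H(A|\mathcal F)\le 2h_z$ and $H(B|\mathcal F)\le2h_z$.

Since $u_zX=u_zX'$, the pair $(A,B)$ is equivalent to $(u_zX,uX,vX')$. Its entropy given $\mathcal F$ is $h_z+2h_{z+1}$. Moreover, $uX-vX'$ is a function of $A$ and also a function of $B$. By submodularity,
$$
H(uX-vX'\mid\mathcal F)\le 3h_z-2h_{z+1}.
$$
We condition further on $u_zX$ and use $\mathbb E\,H(\nu_{\omega,u})=h_{z+1}$. This gives
$$
\mathbb E\,d[\nu_{\omega,u};\nu_{\omega,v}]\le3(h_z-h_{z+1})=3(\gamma_{z+1}-\gamma_z). \tag{6}
$$

**Step (2): A common subgroup.** Fix $\omega$, and let $d_\omega:=\mathbb E_{u,v}\,d[\nu_{\omega,u};\nu_{\omega,v}]$. Choose $v_*$ with $\mathbb E_u\,d[\nu_{\omega,u};\nu_{\omega,v_*}]\le d_\omega$. Then choose $u_*$ with $d[\nu_{\omega,u_*};\nu_{\omega,v_*}]\le d_\omega$. Proposition 2 gives a subgroup $T$ with $d[\nu_{\omega,v_*};\mathsf U_T]\le C_qd_\omega$. By the triangle inequality,
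$$
e_\omega:=\mathbb E_u\,d[\nu_{\omega,u};\mathsf U_T]\le(C_q+1)d_\omega .
$$

**Step (3): Closure under scalars.** For $\lambda\in\mathbb F_q^\times$, we have $d[\nu_{\omega,\lambda u};\mathsf U_{\lambda T}]=d[\nu_{\omega,u};\mathsf U_T]$, and $\lambda u$ has the same distribution as $u$. Therefore,
$$
\log|T+\lambda T|-\log|T|=d[\mathsf U_T;\mathsf U_{\lambda T}]\le2e_\omega .
$$
So the $\mathbb F_q$-subspace $S:=\sum_\lambda\lambda T$ satisfies $0\le\dim S-\log|T|\le2qe_\omega$. By (5),
$$
\mathbb E_uH(\nu_{\omega,u}\bmod S)\le2e_\omega,\qquad
|\dim S-\mathbb E_uH(\nu_{\omega,u})|\le(2q+2)e_\omega .
$$
Averaging over $\omega$ and using (6), we obtain the lemma with $c=6(q+1)(C_q+1)$. ∎

### C. Information needed to locate the errors

**Lemma 2.** *There is a sequence $\xi_m\to0$ with the following property. Let $0\le z\le m_2$ and $j:=a-z$. Let $S=S(\omega)$ be a subspace with $\mathbb E\operatorname{codim}S\le m^{3/2}$. Then*
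$$
\Gamma_j\ge(1-\xi_m)m_1+\mathbb E\operatorname{codim}S-\frac mj\,\mathbb E\,H(\nu_{\omega,u}\bmod S). \tag{7}
$$
*For $z=0$, only the error bound against oblivious attacks is used.*

*Proof.* Eve reads $X|_{N_z}$ and leaves $L:=\operatorname{span}(u_1,\dots,u_a)$ untouched. She chooses $u_{a+1}E,\dots,u_mE$ independently and uniformly from $S$. For $z=0$, this attack is oblivious.

Given $\omega$, the subspace $L$ is independent of $(M,X)$. It is uniform on the set $\mathcal G$ of $a$-dimensional subspaces containing $N_z$, and $q^{jm_1}\le|\mathcal G|\le q^{m^2}$. Let $\bar X$ be $X$ with every row reduced modulo $S$. We evaluate $I(L;Y|\omega)$ in two ways.

**Step (1): Upper bound.** The variable $\bar X$ is a function of $(Y,\omega)$, and it is independent of $L$ given $\omega$. Hence
$$
I(L;Y|\omega)=H(Y|\omega,\bar X)-H(Y|\omega,\bar X,L).
$$
Since $\omega$ determines $Y|_{N_z}$, the first term is at most $(j+m_1)\mathbb E\dim S$.

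Given $(X,\omega,L)$, the matrix $Y$ is uniform on the $|S|^{m_1}$ matrices that agree with $X$ on $L$ and agree with $X$ modulo $S$. Thus, the second term equals
$$
H(X|_L\mid\omega,\bar X,L)+m_1\mathbb E\dim S
\ \ge\ \sum_{i=z+1}^ah_i-H(\bar X|\omega)+m_1\mathbb E\dim S .
$$
Subadditivity over the rows $u_iX$ with $i>z$ gives $H(\bar X|\omega)\le m\,\mathbb E\,H(\nu_{\omega,u}\bmod S)$. Therefore,
$$
I(L;Y|\omega)\le j(\Gamma_j-\mathbb E\operatorname{codim}S)+m\,\mathbb E\,H(\nu_{\omega,u}\bmod S). \tag{8}
$$

**Step (2): Lower bound.** We estimate $L$ by any $L'\in\mathcal G$ such that $\psi_{L'}(Y|_{L'})=\psi(Y)$. By (3) and the error bound, $\psi_L(Y|_L)=\psi(Y)=M$ except with probability $2/n$. By Markov's inequality, $\operatorname{codim}S\le n/(2m)$ except with probability $2/\sqrt m$.

Fix $U$ and $L'\in\mathcal G\setminus\{L\}$. Choose subspaces $N_z\subset N'\subset N''$ with
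$$
\dim N'=m_2,\qquad \dim N''=a-1,\qquad L\cap L'\subset N''.
$$
Condition on a value of $X|_{N'}$. It determines $S$, and we consider only values with $\operatorname{codim}S\le n/(2m)$. By perfect secrecy, $M$ is still uniform.

Given $X$, the map $Y|_{L'}$ is uniform among the linear maps that agree with $X$ on $L\cap L'$ and agree with $X$ modulo $S$. So it can be generated from $(X|_{N''},\bar X)$ and independent randomness. This pair takes at most $q^{(\delta-1)n+n/2}$ values. Consequently, $\psi_{L'}(Y|_{L'})=M$ has conditional probability at most
$$
q^{(\delta-1)n+n/2}/|\mathcal M|=q^{\Delta-n/2}.
$$

By the union bound, the estimate of $L$ is wrong with probability at most $2/n+2/\sqrt m+q^{m^2+\Delta-n/2}$. By (2) and $n\ge m^3$, this tends to zero uniformly as $m\to\infty$. Since $\log|\mathcal G|\ge jm_1\ge1$, Fano's inequality gives $I(L;Y|\omega)\ge(1-\xi_m)jm_1$. Together with (8), this proves (7). ∎

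*Proof of Theorem 1.* Put $\mu:=(1-\xi_m)m_1$. Lemma 2 with $z=0$ and $S=\mathbb F_q^n$ gives
$$
\Gamma_\delta\ge\Gamma_a\ge\mu. \tag{9}
$$
With (4), this proves the statement for oblivious attacks.

Let $j_0:=\lceil\max\{\delta,\sqrt{m\ln m}\}\rceil$. If $j_0\ge a$, the logarithm in (1) is $o(1)$, and (9) suffices. So assume $j_0<a$.

By (2) and (4), $\Gamma_\delta\le m(1+\ln m)+3$. Thus, for large $m$, the subspace of Lemma 1 satisfies $\mathbb E\operatorname{codim}S\le(1+c)\Gamma_\delta\le m^{3/2}$. For $j_0<j<a$ and $z=a-j$, Lemmas 1 and 2 give
$$
\Gamma_j-\gamma_{z+1}\ge\mu-\frac{2cm}{j}(\gamma_{z+1}-\gamma_z).
$$
Since $j\Gamma_j=(j-1)\Gamma_{j-1}+\gamma_{z+1}$ and $j(j-1)\ge m\ln m$, we obtain
$$
\Gamma_{j-1}-\Gamma_j=\frac{\Gamma_j-\gamma_{z+1}}{j-1}\ \ge\ \frac{\mu}{j-1}-\frac{2c}{\ln m}(\gamma_{z+1}-\gamma_z).
$$
We sum over $j$. The differences $\gamma_{z+1}-\gamma_z$ add up to at most $\Gamma_\delta$. Also, $\Gamma_{j_0}\le\Gamma_\delta$ and $\Gamma_{a-1}\ge\Gamma_a\ge\mu$. Hence
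$$
\Big(1+\frac{2c}{\ln m}\Big)\Gamma_\delta\ \ge\ \mu\Big(1+\ln\frac{a-1}{j_0}\Big).
$$
As $a>j_0\ge\sqrt m$, this logarithm differs from that in (1) by $o(1)$. Now (4) gives (1). ∎

**Remark 1.** In this attack, Eve sees all $n$ symbols on the wiretapped edges before she injects. This is allowed in [5, Theorem 2], and corresponds to the second of the two time orderings described there. We do not claim (1) when Eve has to act column by column. Perfect secrecy is used in Step (2) of Lemma 2, where the guessing probability has to be smaller than $q^{-m^2}$.

## IV. Code construction for a known network

### A. Statement and preparation

**Theorem 2.** *Assume that the network is known. There are an absolute constant $C$ and an integer*
$$
n_0\le C\,m_0\Big(\log_2\frac{2m_0}{\delta}+\frac{m_0}{m_0-m_1}\Big)
$$
*with the following property. For every $q$ and every $n\ge n_0+m_0$, there is a perfectly secret code with $\Delta=\delta n_0$ whose error probability against active attacks is at most $nq^{-5m_0}$. The error bound holds for each fixed message.*

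We first recall the secrecy code of [2], which is based on Gabidulin codes [14]. Let $r\ge m$ and $m_2+J\le m$. Identify $\mathbb F_q^r$ with $\mathbb F_{q^r}$, and embed $\mathbb F_q^m$ in it. The *$(J,r)$-encoding* of a *content* $(c_{m_2},\dots,c_{m_2+J-1})\in\mathbb F_{q^r}^J$ is the $m\times r$ matrix $D$ given by
$$
uD=\sum_{i=0}^{m_2+J-1}c_iu^{q^i},
$$
where $c_0,\dots,c_{m_2-1}$ are independent uniform scramble variables.

**Proposition 3** ([2], [14]). *The $(J,r)$-encoding has the following properties.*

*(G1) If $\dim N=m_2$, then $D|_N$ is uniform whatever the content is.*

*(G2) Every linear map from a subspace of dimension $m_2+J$ to $\mathbb F_q^r$ is the restriction of exactly one codeword.*

For two subspaces, put $\operatorname{rk}(V|V'):=\dim(V+V')-\dim V'$. We call an $a$-dimensional subspace of $\mathbb F_q^m$ a *candidate*. If $\dim V\le a$, then
$$
\#\{\text{candidates }L':\operatorname{rk}(L'|V)\le s\}\le q^{2sm}. \tag{10}
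$$
Indeed, $L'\cap V$ is cut out of $V$ by $s$ linear equations, and $s$ further vectors complete it to $L'$. Also, every candidate satisfies $\operatorname{rk}(L'|N)\ge\delta\ge1$ when $\dim N=m_2$.

### B. Bilinear authenticator

Put $\ell:=40m$. For a block $D\in\mathbb F_q^{m\times\ell}$, write $D^+:=(I_m\ \ D)$. An *authenticator* is specified by three public matrices
$$
\Theta\in\mathbb F_q^{m\times v_0},\qquad \Pi\in\mathbb F_q^{m\times v_1},\qquad P\in\mathbb F_q^{(m+\ell)\times v_2}.
$$
Alice draws independent uniform matrices $\kappa,\Omega_1,\Omega_2$ of sizes $v_1\times v_2$, $v_0\times v_2$, and $v_0\times v_1$. She appends to $D$ the $v_1+v_2$ columns
$$
A:=\Pi\kappa+\Theta\Omega_1,\qquad B:=D^+P\kappa^T+\Theta\Omega_2 .
$$
Let $R:=\{u:u\Theta=0\}$, and denote Bob's received blocks by $\hat D,\hat A,\hat B$. A candidate $L'$ *passes* when
$$
(u\hat A)(u'\hat D^+P)^T=(u\Pi)(u'\hat B)^T\qquad\text{for all }u,u'\in L'\cap R. \tag{11}
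$$

For a linear map $F:L'\to\mathbb F_q^\ell$, put $F^0(u):=(0,F(u))\in\mathbb F_q^{m+\ell}$, and define
$$
r_1:=\operatorname{rk}\big((L'\cap R)\Pi\,\big|\,(N\cap R)\Pi\big),\qquad
r_2:=\operatorname{rk}\big(F^0(L'\cap R)P\,\big|\,(N\cap R)D^+P\big).
$$
Because of the identity block in $D^+$, we have
$$
\operatorname{rk}\big(F^0(L')\,\big|\,ND^+\big)=\operatorname{rank}F. \tag{12}
$$

**Lemma 3.** *Fix $D$, and condition on $A|_N$ and $B|_N$. Let $\hat D-D$, $\hat A-A$, and $\hat B-B$ be fixed matrices vanishing on $L$. Then $L$ passes. Any candidate $L'$ passes with conditional probability at most $q^{-r_1r_2}$, where $F=(\hat D-D)|_{L'}$.*

*Proof.* For $u,u'\in L'\cap R$, the left side of (11) minus the right side is
$$
(u\Pi)\,\kappa\,(F^0(u')P)^T+u(\hat A-A)(u'\hat D^+P)^T-(u\Pi)(u'(\hat B-B))^T. \tag{13}
$$
It vanishes when $L'=L$. In general, only its first term is random.

Let $\kappa_0$ satisfy $u\Pi\kappa_0=0$ and $uD^+P\kappa_0^T=0$ for all $u\in N\cap R$. On $N$, both of these linear functions of $u$ factor through $u\Theta$. So adding $\kappa_0$ to $\kappa$ can be compensated by translations of $\Omega_1,\Omega_2$ that keep $A|_N$ and $B|_N$ unchanged. Thus, the conditional distribution of $\kappa$ is invariant under adding $\kappa_0$.

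These matrices $\kappa_0$ are exactly the bilinear forms on
$$
\mathbb F_q^{v_1}/(N\cap R)\Pi\ \times\ \mathbb F_q^{v_2}/(N\cap R)D^+P .
$$
In the first term of (13), they are evaluated on subspaces of dimensions $r_1$ and $r_2$ of these quotients. Hence they shift the function (13) of $(u,u')$ over a linear space of dimension $r_1r_2$. The probability that it is identically zero is therefore at most $q^{-r_1r_2}$. ∎

### C. Levels and public parameters

For two candidates $L,L'$, write $\dim(L+L')=m_2+t$, so that $\delta\le t\le m-m_2$. The *level* of the pair is the largest $w\in\{1,2,4,\dots\}$ with $3w-2\le t$. Then
$$
3w-2\le t<6w. \tag{14}
$$
Let $\mathcal W$ be the set of levels that occur. Its elements satisfy $\delta/6<w\le m-m_2$. So $|\mathcal W|\le\min\{m,\log_2(12m/\delta)\}$.

At level $w$, we use $k_w:=\lceil600m/w\rceil$ authenticators with
$$
v_0=\max\{0,a-21w\},\qquad v_1=v_2=43w .
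$$
They occupy $O(m)$ columns in total. A *parameter set* is a choice of $(\Theta,\Pi,P)$ for all authenticators at all levels. A *configuration* is a tuple $(L,N,(D_w)_{w\in\mathcal W})$ with $\dim L=a$, $\dim N=m_2$, and $D_w\in\mathbb F_q^{m\times\ell}$.

Given a configuration, we say that a candidate $L'$ has *type* $(w,s)$ when the pair $L,L'$ has level $w$ and $s=\min\{w,\operatorname{rk}(L'|N)\}$. We have
$$
\#\{L'\text{ of level }w\}\le q^{12wm},\qquad \#\{L'\text{ of type }(w,s)\}\le q^{12sm}. \tag{15}
$$
The first bound follows from (14) and (10) with $V=L$. The second follows from the first when $s=w$, and from (10) with $V=N$ when $s<w$.

**Definition 2.** A parameter set is *good* for a configuration when the following holds. For every candidate $L'$ of type $(w,s)$ and every linear map $F:L'\to\mathbb F_q^\ell$ of rank at least $w$ vanishing on $L\cap L'$,
$$
\sum_{i=1}^{k_w}r_{1,i}\,r_{2,i}\ge300sm. \tag{16}
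$$
Here $r_{1,i},r_{2,i}$ are the values of $r_1,r_2$ for the $i$-th authenticator at level $w$ with $D=D_w$.

**Lemma 4.** *There is a table of parameter sets, indexed by $\rho\in\mathbb F_{q^\ell}$, such that for every configuration the fraction of entries that are not good is at most $2q^{-10m}$.*

The proof is given in the Appendix. The table is a part of the code, and Eve knows it.

### D. Proof of Theorem 2

**Step (1): Encoder.** The matrix $X$ is the concatenation of the following blocks. All scramble variables are drawn independently.

*(B1) Seed block.* Alice draws a uniform $\rho\in\mathbb F_{q^\ell}$ and defines $D_0$ by $uD_0=\rho u$. She appends $k_0:=\lceil12m/a\rceil$ authenticators with $v_0=0$, $\Pi=I_m$, and $P=I_{m+\ell}$.

*(B2) Level blocks.* For each $w\in\mathcal W$, represent the message injectively by a polynomial $f_{w,M}$ of degree less than $n$ over $\mathbb F_{q^{20wm}}$. Alice draws a uniform $\sigma_w$ from this field. The pair $(\sigma_w,f_{w,M}(\sigma_w))$ consists of $w\ell$ symbols of $\mathbb F_q$, and $D_w$ is its $(w,\ell)$-encoding. She appends the $k_w$ authenticators specified by entry $\rho$ of the table.

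*(B3) Message block.* Let $n_0$ be the number of columns in (B1) and (B2). The message consists of $\delta(n-n_0)$ symbols, and $D_*$ is its $(\delta,n-n_0)$-encoding.

Thus, $\Delta=\delta n_0$, and
$$
n_0=40m+42mk_0+\sum_{w\in\mathcal W}(40m+86wk_w)
$$
satisfies the stated bound.

**Step (2): Secrecy.** The restrictions $A|_N,B|_N$ of an authenticator depend on its block $D$ only through $D|_N$. By (G1), $D_*|_N$ and the maps $D_w|_N$ are independent and uniform for all values of $M$ and $(\sigma_w)$. Hence $X|_N$ is independent of $M$. For the same reason, when $M$ is fixed,
$$
(\sigma_w)_{w\in\mathcal W}\ \text{ is independent of }\ (D_*,X|_N). \tag{17}
$$

**Step (3): Decoder.** Bob first looks for $\rho'$ and a candidate $L'$ such that $u\hat D_0=\rho'u$ on $L'$ and $L'$ passes all authenticators of (B1). He takes entry $\rho'$ of the table. He calls a candidate a *survivor* when it passes all authenticators of (B2). By (G2), each candidate $L'$ determines a message $M(L')$ from $\hat D_*|_{L'}$.

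Consider two survivors $L',L''$ whose pair has level $w$. Bob looks for a $(w,\ell)$-codeword $D'$ such that
$$
\operatorname{rank}(\hat D_w-D')|_{L'+L''}\le w-1 .
$$
By (14), two such codewords agree on a subspace of dimension at least $m_2+t-2(w-1)\ge m_2+w$. So there is at most one, by (G2). If it exists, let $(\sigma,\tau)$ be its content. We say that $L'$ *beats* $L''$ when
$$
f_{w,M(L')}(\sigma)=\tau\ne f_{w,M(L'')}(\sigma).
$$
Two survivors cannot beat each other. Bob outputs $M(L')$ for a survivor $L'$ that beats every survivor with a different message. If there is no such survivor, his output is arbitrary.

**Step (4): Error probability.** Fix the message and the attack. Condition on $\rho$, on the blocks $D_w,D_*$, and on $X|_N$. Then $E$ is fixed. The private matrices of different authenticators remain independent, and each is conditioned only on its own $A|_N,B|_N$. Therefore, the bounds of Lemma 3 multiply. We consider four events.

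*(E1) Some $\rho'\ne\rho$ is acceptable in the seed block.* The candidates on which $u\hat D_0=\rho'u$ for some $\rho'\ne\rho$ are fixed by the conditioning. On such a candidate $L'$, the error $u\mapsto(\rho'-\rho)u$ is injective. Hence $r_2=a$ by (12), and $r_1=\operatorname{rk}(L'|N)$. By (10),
$$
\Pr(\mathrm{E1})\le\sum_{s\ge1}q^{2sm}q^{-k_0as}\le2q^{-10m}.
$$

*(E2) Entry $\rho$ is not good for $(L,N,(D_w))$.* Since $\rho$ is independent of $(D_w)_{w\in\mathcal W}$, Lemma 4 gives $\Pr(\mathrm{E2})\le2q^{-10m}$.

*(E3) Entry $\rho$ is good, but some candidate $L'$ of level $w$ with $\operatorname{rank}(\hat D_w-D_w)|_{L'}\ge w$ passes all authenticators at level $w$.* By Lemma 3, (15), and (16),
$$
\Pr(\mathrm{E3})\le m\sum_{s\ge1}q^{12sm-300sm}\le q^{-10m}.
$$

*(E4) Some candidate $L'$ of level $w$ has $M(L')\ne M$ and $f_{w,M(L')}(\sigma_w)=f_{w,M}(\sigma_w)$.* Here we condition only on $(D_*,X|_N)$, which determines every $M(L')$. By (17), $\sigma_w$ is still uniform. A non-zero polynomial of degree less than $n$ has fewer than $n$ roots, so
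$$
\Pr(\mathrm{E4})\le\sum_{w\in\mathcal W}q^{12wm}\,nq^{-20wm}\le2nq^{-8m}.
$$

Suppose that none of these events occurs. The true subspace $L$ passes every authenticator. So Bob recovers $\rho$, and $L$ is a survivor with $M(L)=M$.

Let $L'$ be a survivor of level $w$ with $M(L')\ne M$. The error in $D_w$ vanishes on $L$ and has rank at most $w-1$ on $L'$. Hence it has rank at most $w-1$ on $L+L'$, and Bob finds $D'=D_w$. As (E4) does not occur, $L$ beats $L'$. Therefore, Bob outputs $M$. The error probability is at most $7nq^{-8m}\le nq^{-5m}$. ∎

**Remark 2.** When $m_0-m_1$ is at least a constant fraction of $m_0$, Theorem 2 gives a positive rate already at block-length $O(m_0\log m_0)$, even for $q=2$ and $\delta=1$. The codes of [4], [5] have much larger overheads, but they work for unknown $K_B$ and are decoded by linear algebra. Our decoder searches over all candidates, and our table is not explicit.

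## V. Comparison between active and oblivious attacks

When the errors do not depend on Eve's observation, the levels are unnecessary.

**Theorem 3.** *Assume that the network is known. Against oblivious attacks, Theorem 2 holds with $n_0\le Cm_0^2/(m_0-m_1)$.*

*Proof.* We keep (B1) and (B3). We replace (B2) by one block $T\in\mathbb F_q^{m\times\ell}$ that carries a polynomial hash as in [3]:
$$
uT=\sum_{i=1}^{n-n_0}(uD_*)_i\,\rho^i\in\mathbb F_{q^\ell}.
$$
Since $T|_N$ is a function of $D_*|_N$ and $\rho$, secrecy is preserved. Bob recovers $\rho$ unless (E1) occurs. He then computes the subspace of all $u$ for which the received blocks satisfy the above equation. It contains $L$.

The matrix $E$ is independent of $\rho$. So each $u$ with $u\hat D_*\ne uD_*$ belongs to this subspace with probability at most $nq^{-\ell}$. If no such $u$ belongs to it, (G2) recovers $M$. The error probability is at most $2q^{-10m}+nq^{m-\ell}\le nq^{-5m}$. ∎

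Combining the three theorems, we obtain the optimal orders.

**Corollary 1.** *Fix $q$ and $\theta>0$. Assume that the network is known, $m_0$ is sufficiently large, $m_1,m_2\ge\theta m_0$, $\delta\ge1$, and $m_0^3\le n\le q^{2m_0}$. Among perfectly secret codes with error probability at most $1/n$, the minimum redundancy has the order shown in Table I. The implied constants depend only on $\theta$.*

**Table I.** Minimum redundancy under the assumptions of Corollary 1

| Attack | General $\delta$ | $\delta=1$ |
|---|---|---|
| oblivious | $\Theta(\delta m_0)$ | $\Theta(m_0)$ |
| active | $\Theta\big(\delta m_0\ln(2m_0/\delta)\big)$ | $\Theta(m_0\ln m_0)$ |

*Proof.* We have $a>m_2\ge\theta m$ and $nq^{-5m}\le1/n$. Also, $n\ge n_0+m$ for large $m$. So Theorems 2 and 3 give the upper bounds.

For large $m$, we have $\max\{\delta,\sqrt{m\ln m}\}\le\delta^{1/3}m^{2/3}$. Thus, the factor in large parentheses in (1) is at least
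$$
\max\Big\{1,\ 1+\ln\theta+\tfrac13\ln\frac m\delta\Big\},
$$
which is $\Omega(\ln(2m/\delta))$ for fixed $\theta$. Theorem 1 gives the lower bounds. ∎

## VI. Conclusion

In a linear network, an active attack increases neither Eve's information nor the loss in rate. We have shown that it does increase the redundancy of perfectly secret codes. Under the assumptions of Corollary 1, the ratio to the oblivious case has order $\ln(2m_0/\delta)$, which is unbounded when $\delta=o(m_0)$.

The lower bound holds for known and unknown networks, so it limits every improvement of [5, Theorem 2] with error probability at most $1/n$ in this range. We have proved the matching upper bound only for known networks. It remains open whether the same order is attainable when $K_B$ is unknown, and whether it is attainable with polynomial-time decoding.

## Appendix: Proof of Lemma 4

We use the following standard bound. For $i\le i'$, the span of $i$ independent uniform vectors in $\mathbb F_q^{i'}$ satisfies
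$$
\Pr\{\dim\le i-y\}\le4q^{-y(i'-i)}. \tag{18}
$$
Indeed, there are at most $4q^{y(i-y)}$ possible $y$-dimensional spaces of linear relations, and each holds with probability $q^{-yi'}$.

**Lemma 5.** *Let $w\in\mathcal W$ and $1\le s\le w$. Let $L'$ be a candidate and $\dim N=m_2$. Let $f:L'\to\mathbb F_q^b$ and $g:N\to\mathbb F_q^b$ be linear maps with $\operatorname{rk}(f(L')|g(N))\ge s$. Draw independent uniform matrices $\Theta$ of size $m\times v_0$ and $Q$ of size $b\times43w$, where $v_0=\max\{0,a-21w\}$. With $R=\{u:u\Theta=0\}$, define the loss*
$$
x:=\max\big\{0,\ s-\operatorname{rk}\big(f(L'\cap R)Q\,\big|\,g(N\cap R)Q\big)\big\}.
$$
*Then independent copies $x_1,\dots,x_{k_w}$ of $x$ satisfy $\Pr\{\sum_ix_i\ge k_ws/4\}\le q^{-300sm}$.*

*Proof.* Choose a subspace $L_1$ of codimension $s$ in $L'$ that contains $f^{-1}(g(N))$. Choose an $a$-dimensional subspace $N_1\supset N$. Put
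$$
y_1:=v_0-\operatorname{rank}\Theta|_{L_1},\qquad y_2:=v_0-\operatorname{rank}\Theta|_{N_1}.
$$
We have $\dim(L'\cap R)\ge a-v_0$ and $\dim(L_1\cap R)=a-s-v_0+y_1$. Therefore,
$$
\operatorname{rk}(f(L'\cap R)|g(N))\ge s-y_1 .
$$
Also, $\dim(N\cap R)\le a-v_0+y_2\le21w+y_2$. If $v_0=0$, then $y_1=y_2=0$. Otherwise, (18) applied to the columns of $\Theta$ gives
$$
\Pr\{y_1\ge y\}\le4q^{-20wy},\qquad \Pr\{y_2\ge y\}\le4q^{-20wy}.
$$

Fix $\Theta$ with $y_2\le w$, and fix the restriction of $Q$ to $g(N)$. Choose $\max\{0,s-y_1\}$ vectors of $f(L'\cap R)$ that are linearly independent modulo $g(N)$. Their images under $Q$ are independent and uniform in $\mathbb F_q^{43w}/g(N\cap R)Q$, whose dimension is at least $21w$. By (18), their rank deficiency $y_3$ satisfies $\Pr\{y_3\ge y\}\le4q^{-20wy}$.

We have $x\le\min\{s,y_1+y_3\}$. So, for $1\le y\le s$,
$$
\Pr\{x\ge y\}\le\Pr\{y_1\ge y/2\}+\Pr\{y_2\ge y\}+\Pr\{y_3\ge y/2,\ y_2<y\}\le12q^{-10wy}\le q^{-6wy}.
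$$
Hence $\mathbb E\,q^{4wx}\le1+\sum_{y\ge1}q^{-2wy}\le4/3\le q^{1/2}$. Markov's inequality now gives
$$
\Pr\Big\{\sum_ix_i\ge k_ws/4\Big\}\le q^{k_w/2-wk_ws}\le q^{-wk_ws/2}\le q^{-300sm}.\qquad∎
$$

*Proof of Lemma 4.* **Step (1): One configuration.** Fix a configuration, and draw all public matrices independently and uniformly. For a candidate $L'$ of type $(w,s)$, we apply Lemma 5 twice.

First, let $f$ and $g$ be the inclusions into $\mathbb F_q^m$, and let $Q=\Pi$. Except with probability $q^{-300sm}$, we have
$$
r_{1,i}\ge s-x_i\ge0,\qquad \sum_ix_i<k_ws/4 .
$$

Second, let $F$ be as in Definition 2. Take $f=F^0$, $g=D_w^+|_N$, and $Q=P$. By (12), we can apply Lemma 5 with $w$ in place of $s$. Except with probability $q^{-300wm}$, we have
$$
r_{2,i}\ge w-x_i'\ge0,\qquad \sum_ix_i'<k_ww/4 .
$$

When both conclusions hold,
$$
\sum_ir_{1,i}r_{2,i}\ge k_wsw-w\sum_ix_i-s\sum_ix_i'\ge k_wsw/2\ge300sm,
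$$
which is (16).

By (14), $L\cap L'$ has codimension less than $6w$ in $L'$. So each $L'$ has at most $q^{6w\ell}=q^{240wm}$ maps $F$. By (15), the parameter set fails to be good with probability at most
$$
\sum_{w\in\mathcal W}\Big(\sum_{s\ge1}q^{12sm-300sm}+q^{12wm+240wm-300wm}\Big)\le3mq^{-48m}\le q^{-10m}.
$$

**Step (2): All configurations.** We use Ahlswede's elimination technique [15]. Draw the $q^{40m}$ entries of the table independently. For a fixed configuration, Hoeffding's inequality shows that the fraction of entries that are not good exceeds $2q^{-10m}$ with probability at most $\exp(-2q^{20m})$. There are at most $q^{2m^2+40m^3}\le q^{42m^3}$ configurations, and $q^{42m^3}\exp(-2q^{20m})<1$. Hence the required table exists. ∎

## References

[1] N. Cai and R. W. Yeung, "Secure network coding," *Proc. IEEE ISIT*, 2002, p. 323.

[2] D. Silva and F. R. Kschischang, "Universal secure network coding via rank-metric codes," *IEEE Trans. Inf. Theory*, vol. 57, 2011; arXiv:0809.3546.

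[3] S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi, M. Médard, and M. Effros, "Resilient network coding in the presence of Byzantine adversaries," *IEEE Trans. Inf. Theory*, vol. 54, pp. 2596–2603, 2008.

[4] H. Yao, D. Silva, S. Jaggi, and M. Langberg, "Network codes resilient to jamming and eavesdropping," arXiv:1001.3714.

[5] M. Hayashi, M. Owari, G. Kato, and N. Cai, "Secrecy and robustness for active attacks in secure network coding and its application to network quantum key distribution," arXiv:1703.00723.

[6] M. Hayashi and N. Cai, "Asymptotically secure network code for active attacks and its application to network quantum key distribution," arXiv:2003.12225.

[7] S. Li, R. Bitar, S. Jaggi, and Y. Zhang, "Network coding with myopic adversaries," arXiv:2102.09885.

[8] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244.

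[9] T. Rabin and M. Ben-Or, "Verifiable secret sharing and multiparty protocols with honest majority," *Proc. ACM STOC*, 1989.

[10] E. Kehdi and B. Li, "Null keys: Limiting malicious attacks via null space properties of network coding," *Proc. IEEE INFOCOM*, 2009.

[11] S. Agrawal and D. Boneh, "Homomorphic MACs: MAC-based integrity for network coding," *Proc. ACNS*, 2009.

[12] A. Bishop, V. Pastro, R. Rajaraman, and D. Wichs, "Essentially optimal robust secret sharing with maximal corruptions," *Proc. EUROCRYPT*, 2016.

[13] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[14] E. M. Gabidulin, "Theory of codes with maximum rank distance," *Probl. Inf. Transm.*, vol. 21, 1985.

[15] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrsch. Verw. Gebiete*, vol. 44, 1978.
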